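\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ga}{\operatorname{Ga}}
\newcommand{\rd}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Characterizing the time series that are both GARCH-type\\ and stochastic volatility processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intersection of the two main classes of volatility models is determined. In a GARCH-type process, volatility may be any measurable function of past returns and the innovations may have any distribution. In a stochastic volatility process, volatility is a latent Markov chain that is independent of the noise. For Gaussian noise, and with no condition on the chain other than stationarity, a non-degenerate process is shown to belong to both classes if and only if its innovations are Student $t_\nu$ and $\sigma_{t+1}^2=g(\sigma_t^2+X_t^2/\nu)$, where $g$ satisfies a complete monotonicity criterion. For general noise, under a completeness condition that cannot be omitted, the only further solutions are asymmetric power versions of these models and a VT-ARMA(1,1) process. Each of these solutions arises by stochastic inversion of a linear v-transform. Among them, the VT-ARMA process is the only one with time-reversible volatility and the only one with finite moments of all orders.
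\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we find the stationary time series that can be described exactly both by a GARCH-type model and by a stochastic volatility model. We have two aims. The first is to do this without restricting the form of the volatility equation on either side. The second is to show that the answer singles out the v-transforms and VT-ARMA processes of \citet{mcneil21}, which were introduced for a different purpose.

Volatility models are usually divided into observation-driven and parameter-driven models, in the terminology of \citet{cox81}. In the first group the returns satisfy
\begin{equation}\label{eq:garch}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t=\sigma(X_{t-1},X_{t-2},\ldots),
\end{equation}
where $\epsilon_t$ is independent of past returns. This covers the GARCH model of \citet{bollerslev86}, its asymmetric, exponential and long-memory variants, and the score-driven scale models of \citet{creal13}. In the second group, surveyed by \citet{taylor94}, the returns satisfy
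\begin{equation}\label{eq:sv}
X_t=\tau_t\eta_t,
\end{equation}
where $(\tau_t)$ is an unobserved Markov chain that is independent of the iid noise $(\eta_t)$. The two groups explain volatility clustering differently. In~\eqref{eq:garch} a large return causes future volatility to rise, while in~\eqref{eq:sv} it only reveals that volatility is high. A process of both kinds is one for which no quantity of return data can decide between these explanations.

Most known links between the groups are approximate. \citet{nelson90} obtains stochastic volatility diffusions as limits of GARCH models, although \citet{wang02} shows that the corresponding statistical experiments are not asymptotically equivalent. Exact links come from conjugate Bayesian updating, an idea that goes back to \citet{bather65}. The gamma--beta construction of \citet{smith86} leads to the non-stationary local scale model of \citet{shephard94}, and \citet{runggaldier01} construct exact filters by inverting Laplace transforms. \citet{ahn24} obtain affine recursions in state-space models whose transitions may depend on the observations. Our existence results use the Laplace transform method, and the main contribution of the paper is the proof that there are no other solutions.

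The closest results on necessity are those of \citet{bather65}, \citet{sawitzki81} and \citet{ferrante90}. These authors suppose that the law of the current state, given the observations up to the present, lies in a regular finite-dimensional family, and they deduce an exponential family structure. Equation~\eqref{eq:garch} gives less. It constrains only the law of the \emph{next} state, after the transition kernel has acted, and an unknown kernel may collapse a large family of filtering distributions onto a small one. Proposition~\ref{prop:counter} shows that this really happens for some noise distributions.

Theorem~\ref{thm:power} shows that it produces no additional solutions for Gaussian noise, or for a wider class that we call power noise. The theorem needs no smoothness, moment or identifiability assumption on $\sigma$, $\epsilon_t$ or $(\tau_t)$. Its proof turns the commutativity of a convolution into an equality between measures carried by two analytic curves, and deduces that the level sets of the volatility recursion are parallel lines. Theorem~\ref{thm:general} treats general noise and shows that, if the chain is complete, the only alternative to power noise is log-normal noise. This dichotomy is a dynamic counterpart of the description of exponential families with a location parameter in \citet{ferguson62}.

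The log-normal solution is a VT-ARMA(1,1) process. \citet{mcneil21} places these processes nearer to the observation-driven group, and \citet{dias24} show that v-transforms are implicit in the copulas of certain GARCH processes. We find that membership of both groups forces the v-transform construction, and that either of two simple further properties forces the Gaussian ARMA copula.

Section~\ref{sec:motivating} presents the VT-ARMA example. Section~\ref{sec:power} gives the classification for Gaussian and power noise, Section~\ref{sec:general} deals with general noise, and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{A motivating model}\label{sec:motivating}

All processes are indexed by $\Z$ and we write $\F_t=\sigma(X_s:s\leq t)$. The symbol $T$ always denotes a volatility proxy transformation of the form
\begin{equation}\label{eq:T}
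T(x)=\begin{cases} c_-|x| & x\leq 0,\\ c_+x & x>0,\end{cases}\qquad c_-,c_+>0 .
\end{equation}
We say that a random variable $\eta$ is \emph{two-piece} with parameters $(T,\delta)$ if its sign is independent of $T(\eta)$ and $\P(\eta<0)=\delta=1-\P(\eta>0)$, where $0<\delta<1$.

Suppose that the noise in~\eqref{eq:sv} is two-piece and continuously distributed. The signs of the returns are then iid and independent of the whole proxy series $T(X_t)=\tau_tT(\eta_t)$. The uniform variables $U_t=F_X(X_t)$ and $V_t=F_{T(X)}(T(X_t))$ satisfy
\begin{equation}\label{eq:inverse}
U_t=\begin{cases}\delta(1-V_t) & X_t<0,\\ \delta+(1-\delta)V_t & X_t>0.\end{cases}
\end{equation}
In the language of \citet{mcneil21}, the copula process $(U_t)$ is the \emph{stochastic inverse} of $(V_t)$ under the linear v-transform $\mathcal{V}_\delta(u)=\max\{(\delta-u)/\delta,(u-\delta)/(1-\delta)\}$. If, in addition, $Z_t=\Phi^{-1}(V_t)$ is a causal and invertible Gaussian ARMA process, then $(X_t)$ is a \emph{VT-ARMA process}. We write the ARMA(1,1) equation as $Z_t=\alpha Z_{t-1}+e_t+\beta e_{t-1}$.

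\begin{definition}[Log-normal model]\label{def:lognormal}
The log-normal model is the process~\eqref{eq:sv} in which $\eta_t$ is two-piece, $\ln T(\eta_t)$ is non-degenerate normal with mean zero, and $(\ln\tau_t)$ is a non-degenerate stationary Gaussian AR(1) process with coefficient $\alpha$, $0<|\alpha|<1$.
\end{definition}

The next result applies the familiar fact that an AR(1) process observed with noise is an ARMA(1,1) process.

\begin{proposition}\label{prop:vtarma}
The log-normal model is a VT-ARMA(1,1) process with v-transform $\mathcal{V}_\delta$. The ARMA parameters that arise are exactly those with $0<|\alpha|<1$ and $0<-\beta/\alpha<1$. The model also has the form~\eqref{eq:garch}, where, for some constant $\omega$,
\begin{equation}\label{eq:loggarch}
\ln\sigma_{t+1}=\omega+(\alpha+\beta)\ln T(X_t)-\beta\ln\sigma_t .
\end{equation}
\end{proposition}

For Bitcoin returns and a linear v-transform, \citet{mcneil21} reports the estimates $\alpha=0.962$ and $\beta=-0.840$. The fitted copula process therefore belongs to a time series of both kinds. We now ask which other time series have this property.

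\section{Processes with both representations}\label{sec:power}

\subsection{The filter equation}

\begin{definition}[GARCH-type process]
A strictly stationary process $(X_t)$ is of GARCH type if~\eqref{eq:garch} holds for a measurable function $\sigma$ with values in $(0,\infty)$, where $\epsilon_t$ is independent of $\F_{t-1}$. It is \emph{responsive} if $\sigma_{t+1}$ is not almost surely equal to an $\F_{t-1}$-measurable variable.
\end{definition}

Responsiveness says only that the latest return has some effect on volatility. It excludes degenerate cases such as iid series.

\begin{definition}[SV process and regular noise]
A process is a stochastic volatility (SV) process with noise $\eta$ if it has the same law as~\eqref{eq:sv}, where $(\tau_t)$ is a stationary Markov chain on $(0,\infty)$ and $(\eta_t)$ is an independent sequence of iid copies of $\eta$. The noise is \emph{regular} if $\E|\eta|^r<\infty$ for some $r\neq0$ and $\eta$ has a density $f_\eta$ for which $q(x)=|x|f_\eta(x)$ is bounded, continuous and positive on $\R\setminus\{0\}$.
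\end{definition}

Put $S_t=\ln\tau_t$ and $m_t=\ln\sigma_t$, and let $\mathcal{S}$ be the support of the law of $m_t$. For a probability measure $A$ on $\R$, let $A_m$ be its translate by $m$. If $S_t$ has prior distribution $A_m$, its posterior distribution given $X_t=x$ is
\begin{equation}\label{eq:posterior}
\pi_{m,x}(\rd s)=\frac{q(xe^{-s})A_m(\rd s)}{\int q(xe^{-r})A_m(\rd r)} .
\end{equation}
We write $\pi K$ for the image of a measure $\pi$ under a Markov kernel $K$.

\begin{proposition}\label{prop:filter}
Let $(X_t)$ be a responsive GARCH-type process and let $\eta$ be regular.
\begin{enumerate}
\item Suppose that $(X_t)$ is an SV process with noise $\eta$ and let $K$ be the transition kernel of $(S_t)$. There is a law $A$, equivalent to Lebesgue measure, such that $S_t$ has conditional law $A_{m_t}$ given $\F_{t-1}$. There is also a continuous function $G$ such that $m_{t+1}=G(m_t,X_t)$ almost surely and
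\begin{equation}\label{eq:filter}
\pi_{m,x}K=A_{G(m,x)},\qquad m\in\mathcal{S},\ x\neq0 .
\end{equation}
The set $\mathcal{S}$ contains an open interval $J$ and, for some $m_*\in\mathcal{S}$, the function $G(m_*,\cdot)$ is non-constant on one of the two half-lines.
\item Conversely, suppose that $\epsilon_t$ has the law of $e^S\eta$, where $S\sim A$ is independent of $\eta$, and that $\pi_{m_t,X_t}K=A_{m_{t+1}}$ almost surely for some kernel $K$. Then $(X_t)$ is an SV process with noise $\eta$.
\end{enumerate}
\end{proposition}

The problem is thus to solve~\eqref{eq:filter} when $A$, $K$ and $G$ are all unknown.

\subsection{A flexible family of solutions}

Let $\Ga(a,b)$ denote the gamma distribution with shape $a$ and rate $b$.

\begin{definition}[Power noise]
A two-piece variable $\eta$ is a power noise with parameters $(T,\delta,p,k)$, where $p\neq0$ and $k>0$, if $T(\eta)^p\sim\Ga(k,1)$.
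\end{definition}

Every power noise is regular. The standard normal distribution corresponds to $T(x)=|x|/\sqrt2$, $p=2$ and $\delta=k=1/2$. The Laplace, generalized error and double Weibull distributions are further examples.

A function on $(0,\infty)$ is \emph{completely monotone} if it is the finite Laplace transform of a measure on $[0,\infty)$. A \emph{Bernstein function} is a non-negative function with a completely monotone derivative. It is \emph{complete} if it has the form $c_0+c_1B+\int B(B+s)^{-1}\rho(\rd s)$ for $c_0,c_1\geq0$ and a measure $\rho$ on $(0,\infty)$.

\begin{definition}[Admissible function]
Let $a,k>0$. A non-constant function $g:(0,\infty)\to(0,\infty)$ is $(a,k)$-admissible if
\begin{equation}\label{eq:admissible}
B\mapsto B^{-a-k}g(B)^a e^{-\mu g(B)}
\end{equation}
is completely monotone for every $\mu>0$.
\end{definition}

We consider the GARCH-type models given by
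\begin{equation}\label{eq:family}
\sigma_{t+1}^p=g\big(\sigma_t^p+T(X_t)^p\big),\qquad
\epsilon_t\text{ two-piece }(T,\delta),\qquad T(\epsilon_t)^p\overset{d}{=}\gamma_k/\gamma_a,
\end{equation}
where $\gamma_k\sim\Ga(k,1)$ and $\gamma_a\sim\Ga(a,1)$ are independent.

\begin{proposition}\label{prop:admissible}
Let $g:(0,\infty)\to(0,\infty)$ be non-constant.
\begin{enumerate}
\item The function $g$ is $(a,k)$-admissible if and only if some Markov kernel $K$ satisfies
\begin{equation}\label{eq:gammakernel}
\Ga(a+k,B)\,K=\Ga(a,g(B)),\qquad B>0 .
\end{equation}
In this case $K$ is unique up to a Lebesgue null set, and $g$ is analytic, concave and strictly increasing.
\item If $g$ is a complete Bernstein function, it is admissible for all $a$ and $k$. If $g$ is a Bernstein function, it is admissible whenever $[a,a+k]$ contains an integer.
\item Let $\psi$ be the digamma function. If $g$ is admissible, $g(0+)>0$ and $\lim_{B\to\infty}g(B)/B<e^{\psi(a)-\psi(a+k)}$, then there is a responsive GARCH-type process satisfying~\eqref{eq:family}.
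\end{enumerate}
\end{proposition}

The family is therefore infinite-dimensional. For $\omega,c>0$ it includes $g(B)=\omega+cB^\rho$ with $0<\rho\leq1$, as well as $g(B)=\omega+c\ln(1+B)$ and the bounded function $g(B)=\omega+cB/(1+B)$. The function $g(B)=cB$ gives the local scale model of \citet{shephard94}.

\subsection{Characterizing the solutions}

Our first main result states that this family exhausts the possibilities.

\begin{theorem}\label{thm:power}
Let $\eta$ be a power noise with parameters $(T,\delta,p,k)$. A responsive GARCH-type process is an SV process with noise $\eta$ if and only if, after $\sigma_t$ is multiplied and $\epsilon_t$ divided by a suitable constant, it satisfies~\eqref{eq:family} for some $a>0$ and some $(a,k)$-admissible function $g$. In that case $\lambda_t=\tau_t^{-p}$ has the transition kernel determined by~\eqref{eq:gammakernel}, and
\[
\lambda_t\mid\F_{t-1}\sim\Ga(a,\sigma_t^p),\qquad
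\lambda_t\mid\F_t\sim\Ga\big(a+k,\sigma_t^p+T(X_t)^p\big).
\]
\end{theorem}

Admissibility is preserved when the argument or the value of $g$ is rescaled. Taking $a=\nu/2$ we obtain the most important special case.

\begin{corollary}\label{cor:gauss}
A responsive GARCH-type process is an SV process with Gaussian noise if and only if it can be normalized so that $\epsilon_t$ has a standard Student $t_\nu$ distribution for some $\nu>0$ and
\[
\sigma_{t+1}^2=g\left(\sigma_t^2+X_t^2/\nu\right)
\]
for a $(\nu/2,1/2)$-admissible function $g$.
\end{corollary}

Thus an arbitrary function of the infinite past reduces to a first-order recursion, and the weight of the latest squared return in that recursion is fixed by the tail index of the innovations. No responsive model with Gaussian innovations is an SV process with Gaussian noise, whatever its volatility equation. The theorem also restricts the latent chain and the marginal distribution.

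\begin{proposition}\label{prop:irreversible}
For the SV processes in Theorem~\ref{thm:power}, the chain $(\tau_t)$ is not time-reversible, and $\E|X_t|^r=\infty$ for some $r>0$.
\end{proposition}

In particular, an SV process with Gaussian noise is never a responsive GARCH-type process if its log-volatility is a Gaussian AR(1) process or, more generally, if its volatility is a reversible Markov process observed at discrete times.

\section{General noise and v-transforms}\label{sec:general}

\subsection{Characterizing the noise}

We now treat the noise distribution as a further unknown. We call the chain $(\tau_t)$ \emph{complete} if, for integrable $h(\tau_0)$, the equation $\E(h(\tau_0)\mid\tau_1)=0$ implies $h(\tau_0)=0$ almost surely. This is a standard identifiability condition for latent variables. It holds, for example, if $S_{t+1}=\gamma(S_t)+\zeta_{t+1}$, where $\gamma$ is strictly monotone and the characteristic function of the independent innovation $\zeta_{t+1}$ vanishes on no interval.

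\begin{theorem}\label{thm:general}
Let $(X_t)$ be an SV process with regular noise and a complete volatility chain. If $(X_t)$ is a responsive GARCH-type process, then either it is the log-normal model of Definition~\ref{def:lognormal}, or its noise is a power noise and it is one of the processes in Theorem~\ref{thm:power}.
\end{theorem}

For instance, no SV process with Student noise and a complete chain is a responsive GARCH-type process. In contrast to Theorem~\ref{thm:power}, some condition on the chain is needed here.

\begin{proposition}\label{prop:counter}
There is a responsive GARCH-type process that is an SV process with the regular noise density $f_\eta(x)=\frac14\min(1,x^{-2})$. Hence Theorem~\ref{thm:general} is false without completeness.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:power} includes chains that are not complete. Take $a=1$ and $g(B)=2-e^{-B}$. Equation~\eqref{eq:gammakernel} continues analytically to $\operatorname{Re}B>0$ as an identity between complex measures. Since $g$ has period $2\pi i$, the kernel maps two distinct absolutely continuous measures to the same image.
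\end{remark}

\subsection{Characterizing the VT-ARMA process}

The noise is two-piece in both cases of Theorem~\ref{thm:general}, so that~\eqref{eq:inverse} applies. Moreover, the log-normal model has a reversible chain and finite moments of all orders. Together with Propositions~\ref{prop:vtarma} and~\ref{prop:irreversible}, these observations prove our final result.

\begin{theorem}\label{thm:vt}
Let $(X_t)$ be a responsive GARCH-type process that is also an SV process with regular noise and a complete volatility chain. For some $T$ of the form~\eqref{eq:T}, its copula process is the stochastic inverse of the copula process of $(T(X_t))$ under a linear v-transform. Furthermore, the following statements are equivalent.
\begin{enumerate}
\item The chain $(\tau_t)$ is time-reversible.
\item $\E|X_t|^r<\infty$ for every $r>0$.
\item $(X_t)$ is the VT-ARMA(1,1) process of Proposition~\ref{prop:vtarma}.
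\end{enumerate}
\end{theorem}

The hypotheses mention neither a volatility proxy nor a Gaussian process, and they impose no relationship between the two halves of the noise distribution.

\section{Conclusion}\label{sec:conclusion}

We have determined when the observation-driven and parameter-driven descriptions of volatility give the same process. For Gaussian and other power noises the solutions are indexed by a tail parameter and one concave function. For other regular noises and complete chains the only solution is a VT-ARMA(1,1) process, which is thereby characterized by reversibility or by light tails.

The results concern first-order Markov volatility that is independent of the noise. They do not cover multi-factor models or SV models with leverage. It also remains open to identify all noise distributions for which completeness can be dispensed with, and to find an integral representation for the admissible functions.

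\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:vtarma}}

The process $\ln T(X_t)=S_t+\ln T(\eta_t)$ is Gaussian. Its autocorrelation at lag $j\geq1$ is $\varrho\alpha^j$, where the variance ratio $\varrho$ can take any value in $(0,1)$. An ARMA(1,1) process has autocorrelations of this form with
\[
\varrho=\frac{(1+\beta/\alpha)(1+\alpha\beta)}{1+2\alpha\beta+\beta^2},\qquad
1-\varrho=\frac{(-\beta/\alpha)(1-\alpha^2)}{1+2\alpha\beta+\beta^2}.
\]
Hence $0<\varrho<1$ exactly when $0<-\beta/\alpha<1$, and by continuity every such $\varrho$ is attained. Since $(Z_t)$ is the standardized version of $(\ln T(X_t))$, the first two claims follow from~\eqref{eq:inverse}.

Let $m_t$ be the conditional mean of $\ln T(X_t)$ given its own past. The Gaussian innovation $\ln T(X_t)-m_t$ and the sign of $X_t$ are jointly independent of $\F_{t-1}$, and they determine $\epsilon_t=X_te^{-m_t}$. The ARMA equation gives~\eqref{eq:loggarch}.

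\subsection{Proof of Proposition~\ref{prop:filter}}

\begin{enumerate}
\item By the moment condition, the characteristic function of $\ln|\eta|$ is the continuous boundary value of a function holomorphic in a strip. By the reflection principle it vanishes on no interval. Since $\eta_t$ is independent of $(S_t,\F_{t-1})$, we have almost surely, for all $\xi$,
\[
\E\big(e^{i\xi(S_t-m_t)}\mid\F_{t-1}\big)\,\E|\eta|^{i\xi}=\E|\epsilon_t|^{i\xi}.
\]
The conditional law of $S_t-m_t$ is therefore a fixed law $A$. Bayes' formula and the Markov property give $\pi_{m_t,X_t}K=A_{m_{t+1}}$ almost surely.

The translates of $A$ form a weakly closed set of probability measures, and $m\mapsto A_m$ is a homeomorphism onto this set. Given $m_t$, the variable $X_t$ has a positive density, and $x\mapsto\pi_{m,x}$ is continuous in total variation. For almost every $m$ under the law of $m_t$, it follows that~\eqref{eq:filter} holds for all $x\neq0$, with $G(m,\cdot)$ continuous and taking values in $\mathcal{S}$.

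The sign of $X_t$ is independent of $(S_t,m_t)$. Conditioning on it shows that
\begin{equation}\label{eq:mixture}
A_mK\text{ is a mixture of }\{A_{G(m,x)}:x>0\}\text{ and also of }\{A_{G(m,x)}:x<0\}.
\end{equation}
If $G(m,\cdot)$ were constant on each half-line for almost every $m$, we would have $A_{m_{t+1}}=A_{m_t}K$, which contradicts responsiveness. So $m_*$ exists, and the range of $G(m_*,\cdot)$ contains an open interval $J\subset\mathcal{S}$.

The measures $\pi_{m_*,x}$ are mutually equivalent, and hence so are their images under $K$, which include $A_m$ for $m\in J$. Thus all translates of $A$ are equivalent. Averaging them against a normal density shows that $A$ is equivalent to Lebesgue measure. Now $\pi_{m,x}$ is jointly continuous in total variation, and~\eqref{eq:filter} extends to all $m\in\mathcal{S}$ with $G$ jointly continuous.

\item Define $G(m,x)$ by~\eqref{eq:filter} whenever $\pi_{m,x}K$ is a translate of $A$. Draw $\tilde m_1$ from the law of $m_1$, draw $\tilde S_1$ from $A_{\tilde m_1}$, and continue $(\tilde S_t)$ with kernel $K$. Using independent noise, put $\tilde X_t=e^{\tilde S_t}\eta_t$ and $\tilde m_{t+1}=G(\tilde m_t,\tilde X_t)$. By induction and Bayes' formula, $(\tilde m_1,\tilde X_1,\ldots,\tilde X_{t-1})$ has the law of $(m_1,X_1,\ldots,X_{t-1})$, and given this vector $\tilde S_t$ has law $A_{\tilde m_t}$. In particular $\tilde m_2\overset{d}{=}\tilde m_1$, so that $\tilde S_2\overset{d}{=}\tilde S_1$. The chain is therefore stationary and extends to $\Z$.
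\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:admissible}}

We use the following facts from \citet[Chapters 1, 3 and 7]{schilling12}. Completely monotone functions are analytic and log-convex, and the class is closed under products and finite pointwise limits. If $g$ is a positive Bernstein function, then $g(B)/B$ is completely monotone, and so is $h\circ g$ for every completely monotone $h$. If $g$ is also complete, then $B/g(B)$ is a Bernstein function.

\begin{enumerate}
\item Equation~\eqref{eq:gammakernel} says that, for every Borel set $E$,
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-B\lambda}K(\lambda,E)\frac{\lambda^{a+k-1}}{\Gamma(a+k)}\,\rd\lambda=B^{-a-k}\Ga(a,g(B))(E).
\end{equation}
This determines $K$ almost everywhere. Taking $E=[\mu,\mu+h]$, dividing by $h$ and letting $h\downarrow0$ shows that~\eqref{eq:admissible} is completely monotone.

Conversely, let $\rho_\mu$ have Laplace transform~\eqref{eq:admissible}. By the continuity theorem $\mu\mapsto\rho_\mu$ is vaguely continuous, so we can define $N(\rd\lambda,\rd\mu)=\rho_\mu(\rd\lambda)\mu^{a-1}\rd\mu/\Gamma(a)$. Then $\int e^{-B\lambda}N(\rd\lambda,E)$ equals the right side of~\eqref{eq:laplace}. The first marginal of $N$ is thus $\lambda^{a+k-1}\rd\lambda/\Gamma(a+k)$, and disintegration gives $K$.

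The ratio of the functions~\eqref{eq:admissible} for $\mu=2$ and $\mu=1$ is $e^{-g}$, so $g$ is analytic. Dividing the logarithm of~\eqref{eq:admissible} by $\mu$ and letting $\mu\to\infty$ shows that $g$ is concave. A positive concave function on $(0,\infty)$ is non-decreasing. Being analytic and non-constant, $g$ is strictly increasing.

\item For a complete Bernstein function, write~\eqref{eq:admissible} as $B^{-k}(B/g)^{-a}e^{-\mu g}$. For a Bernstein function and an integer $j\in[a,a+k]$, write it as $B^{-(a+k-j)}(g/B)^jg^{-(j-a)}e^{-\mu g}$. All factors are completely monotone.

\item Take iid innovations as in~\eqref{eq:family} and put $R_t=1+T(\epsilon_t)^p$, so that $\E\ln R_t=\psi(a+k)-\psi(a)$. Let $\omega=g(0+)$. Choose $c>0$ and $C\geq\omega$ with $\E\ln(cR_t)<0$ and $g(B)\leq C+cB$. Start the recursion $b_{t+1}=g(b_tR_t)$ from $\omega$ at time $-n$. Its value at time $t$ increases with $n$ and is bounded by $C\sum_{j\geq0}c^jR_{t-1}\cdots R_{t-j}$, which is almost surely finite. The limit $(b_t)$ is a stationary solution, and $b_t$ depends only on earlier innovations. Put $\sigma_t=b_t^{1/p}$ and $X_t=\sigma_t\epsilon_t$.

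It remains to show that $b_t$ is $\F_{t-1}$-measurable. Let $\tilde b_{t+1}=g(\tilde b_t+T(X_t)^p)$ with $\tilde b_{-n}=\omega$, and put $r_t=\tilde b_t/b_t\leq1$. Concavity gives $g(rB)\geq rg(B)+(1-r)\omega$ for $0<r\leq1$, whence
\[
1-r_{t+1}\leq(1-r_t)(1-\omega/b_{t+1}).
\]
By stationarity $\sum_{s\leq t}1/b_s=\infty$ almost surely, so $\tilde b_t\to b_t$ as $n\to\infty$. The process is responsive because $g$ is strictly increasing.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:power}}

We use the variables $\lambda=\tau^{-p}$, $b=\sigma^p$ and $y=T(x)^p$, and keep the letters $K$, $G$ and $J$ for the corresponding objects. The law $A_m$ becomes the law $Q_b$ of $\Lambda/b$, for a fixed positive random variable $\Lambda$. The posterior~\eqref{eq:posterior} becomes
\begin{equation}\label{eq:P}
P_{b,y}(\rd\lambda)=\frac{(b\lambda)^ke^{-y\lambda}Q_b(\rd\lambda)}{f(y/b)},\qquad f(u)=\E\big(\Lambda^ke^{-u\Lambda}\big).
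\end{equation}
If $\Lambda\sim\Ga(a,1)$, then $Q_b=\Ga(a,b)$ and $P_{b,y}=\Ga(a+k,b+y)$. Sufficiency therefore follows from~\eqref{eq:gammakernel} and part 2 of Proposition~\ref{prop:filter}.

For necessity we start from part 1 of that proposition, which gives
\begin{equation}\label{eq:PKQ}
P_{b,y}K=Q_{G(b,y)}
\end{equation}
for $y>0$ and $b$ in a set containing $J$ and a point $b_*$ at which $G(b_*,\cdot)$ is non-constant. The function $f$ is positive, decreasing and analytic on $(0,\infty)$, and $u^kf(u)$ is bounded. Put $D=(0,\infty)^2$, $\phi(\xi)=\E\Lambda^{-i\xi}$ and $\widehat K_\xi(\lambda)=\int\mu^{-i\xi}K(\lambda,\rd\mu)$. Then~\eqref{eq:PKQ} is equivalent to
\begin{equation}\label{eq:mellin}
\int\widehat K_\xi\,\rd P_{b,y}=\phi(\xi)\,G(b,y)^{i\xi},\qquad\xi\in\R .
\end{equation}
Fix $\xi_0\neq0$ with $\phi(\xi_0)\neq0$. Below, analytic means real-analytic, and measures are regarded as elements of the Banach space with total variation norm $\|\cdot\|$. We repeatedly use the fact that an analytic function on a connected open set vanishes identically if it vanishes on a set of positive Lebesgue measure.

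\paragraph{Step 1: $G$ extends analytically to $D$, and~\eqref{eq:PKQ} holds on $D$.}
The map taking $y>0$ to the function $\lambda^ke^{-y\lambda}$ is analytic for the supremum norm. Hence $y\mapsto P_{b_*,y}K=Q_{G(b_*,y)}$ is analytic. By~\eqref{eq:mellin} with $\xi=\xi_0$, the continuous function $G(b_*,\cdot)$ is analytic too. As it is non-constant, it has an analytic local inverse somewhere. So $b\mapsto Q_b$ is analytic near one point, and therefore near every point, since dilations act as isometries. By~\eqref{eq:P}, the map $(b,y)\mapsto P_{b,y}$ is analytic on $D$.

The analytic function $\phi(\xi_0)^{-1}\int\widehat K_{\xi_0}\,\rd P_{b,y}$ has modulus one on $J\times(0,\infty)$, and hence on $D$. Since $D$ is simply connected, it can be written as $\widetilde G^{i\xi_0}$, where $\widetilde G$ is positive and analytic and agrees with $G$ on $J\times(0,\infty)$. For each $\xi$, equation~\eqref{eq:mellin} with $\widetilde G$ in place of $G$ extends to $D$ by analyticity. Because the $Q_b$ are distinct, $\widetilde G$ agrees with $G$ wherever $G$ was defined, and we drop the tilde.

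We also need a growth bound. By~\eqref{eq:mellin}, every directional derivative satisfies $|\partial\ln G|\leq C_0\|\partial P_{b,y}\|$, where $C_0=|\xi_0\phi(\xi_0)|^{-1}$. For fixed $u>0$ the measures $P_{b,ub}$ are dilations of $P_{1,u}$, so $\|b\frac{\rd}{\rd b}P_{b,ub}\|$ does not depend on $b$. Moreover,
\[
\|\partial_yP_{b,y}\|\leq2\int\lambda\,P_{b,y}(\rd\lambda)=-2\,\partial_y\ln f(y/b).
\]
Integrating first along the ray $y=ub$ and then in $y$, we obtain, for $b,z>0$,
\begin{equation}\label{eq:growth}
|\ln G(b,ub+z)|\leq C_u(1+|\ln b|)+2C_0\ln\frac{f(u)}{f(u+z/b)} .
\end{equation}

\paragraph{Step 2: two curves carry the same measure.}
For $u,v,c,z_1,z_2>0$ define
\begin{align*}
\Gamma_{u,v}(b)&=\big(G(b,ub+z_1),\;G(c/b,vc/b+z_2)\big),\\
w_{u,v}(b)&=f(u+z_1/b)\,f(v+z_2b/c).
\end{align*}
Let $M_{u,v}$ be the image of the measure $w_{u,v}(b)\,\rd b/b$ under $\Gamma_{u,v}$. It is finite because $w_{u,v}(b)\leq C\min(b,1/b)^k$. We claim that
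\begin{equation}\label{eq:key}
M_{u,v}=M_{v,u}.
\end{equation}

Write the law of $\Lambda$ as $\ell(\lambda)\,\rd\lambda/\lambda$ and put $W_u(\lambda)=\lambda^ke^{-u\lambda}\ell(\lambda)$. Equation~\eqref{eq:mellin} at $y=ub+z$ reads
\[
\phi(\xi)f(u+z/b)\,G(b,ub+z)^{i\xi}=\int W_u(b\lambda)e^{-z\lambda}\widehat K_\xi(\lambda)\frac{\rd\lambda}{\lambda}.
\]
Multiply the versions of this equation for $(\xi_1,u,b,z_1)$ and $(\xi_2,v,c/b,z_2)$ and integrate against $\rd b/b$. Fubini's theorem applies because $|\widehat K_\xi|\leq1$ and $M_{u,v}$ is finite. We find that
\begin{multline*}
\phi(\xi_1)\phi(\xi_2)\int x_1^{i\xi_1}x_2^{i\xi_2}\,M_{u,v}(\rd x)\\
=\iint (W_u*W_v)(c\lambda_1\lambda_2)\,e^{-z_1\lambda_1-z_2\lambda_2}\widehat K_{\xi_1}(\lambda_1)\widehat K_{\xi_2}(\lambda_2)\frac{\rd\lambda_1\,\rd\lambda_2}{\lambda_1\lambda_2},
\end{multline*}
where $(W_u*W_v)(x)=\int W_u(r)W_v(x/r)\,\rd r/r$. This convolution is symmetric in $u$ and $v$. Thus, in logarithmic coordinates, the Fourier transforms of $M_{u,v}$ and $M_{v,u}$ agree near the origin.

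By~\eqref{eq:growth}, for sufficiently small $\varepsilon>0$,
\[
\int e^{\varepsilon(|\ln x_1|+|\ln x_2|)}M_{u,v}(\rd x)\leq C\int\max(b,1/b)^{(C_u+C_v)\varepsilon}\,w_{u,v}(b)^{1-2C_0\varepsilon}\frac{\rd b}{b}<\infty,
\]
and similarly for $M_{v,u}$. The two Fourier transforms are therefore analytic on $\R^2$, which proves~\eqref{eq:key}.

\paragraph{Step 3: $G$ is constant in a fixed direction.}
Suppose, for a contradiction, that $\rho_1\partial_bG+\rho_2\partial_yG$ vanishes identically for no $(\rho_1,\rho_2)\neq0$. Fix $v>0$ and take $u=1$. Since $w_{1,v}>0$, equation~\eqref{eq:key} implies that $\Gamma_{1,v}(b)$ lies in the range of $\Gamma_{v,1}$ for almost every $b$. Put $b_1=b$ and $b_2=c/b$. Then, for almost every $(b_1,z_1,b_2,z_2)\in D^2$, there exists $r>0$ such that
\begin{align}
G(b_1,b_1+z_1)&=G(rb_1,vrb_1+z_1),\label{eq:r1}\\
G(b_2,vb_2+z_2)&=G(b_2/r,b_2/r+z_2).\label{eq:r2}
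\end{align}
The set of quadruples with this property is $\sigma$-compact, and hence measurable.

Since $\partial_bG+\partial_yG\not\equiv0$, the analytic function $b\mapsto G(b,b+z_2)$ is non-constant for almost every $z_2$. By Fubini's theorem we can fix $(b_2,z_2)$ so that this function is non-constant and a common solution $r$ exists for almost every $(b_1,z_1)$. Equation~\eqref{eq:r2} now has at most countably many solutions. One of them, say $r(v)$, satisfies~\eqref{eq:r1} on a set of pairs $(b_1,z_1)$ of positive measure, and therefore for all $(b_1,z_1)\in D$.

The points $(r(v),vr(v))$, $v>0$, are distinct, so they form an uncountable subset of $D$. One of them, $(r,s)$, is thus the limit of a sequence $(r_j,s_j)$ of the others. By~\eqref{eq:r1},
\[
G(r_jb,s_jb+z)=G(rb,sb+z),\qquad(b,z)\in D .
\]
Along a subsequence, the directions of the vectors $(r_j-r,s_j-s)$ converge to a unit vector $(\rho_1,\rho_2)$. Then $\rho_1\partial_bG+\rho_2\partial_yG=0$ at every point $(rb,sb+z)$. These points fill an open set, so the equation holds on $D$, which is the required contradiction.

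Hence some such combination does vanish identically. Since $\partial_yG\not\equiv0$ we have $\rho_1\neq0$. As $D$ is convex, it follows that
\begin{equation}\label{eq:lines}
G(b,y)=g(y+\kappa b)
\end{equation}
for some $\kappa\in\R$ and a non-constant analytic function $g$ on an open interval.

\paragraph{Step 4: $\Lambda$ has a gamma distribution.}
Let $u,v>\max(0,-\kappa)$ and put $\bar u=u+\kappa$, $\bar v=v+\kappa$, $\bar c=c\bar u\bar v$ and $F(x)=f(x-\kappa)$. Substitute $t=\bar ub$ in $M_{u,v}$ and $t=\bar vb$ in $M_{v,u}$. By~\eqref{eq:lines}, both measures are then images under the same map
\[
\Gamma(t)=\big(g(t_1+z_1),g(t_2+z_2)\big),\qquad t_1=t,\quad t_2=\bar c/t .
\]
Writing $x_i=1+z_i/t_i$, their respective weights with respect to $\rd t/t$ are $F(\bar ux_1)F(\bar vx_2)$ and $F(\bar vx_1)F(\bar ux_2)$.

Call $(t_1,t_2,z_1,z_2)$ \emph{multiple} if $\Gamma(t')=\Gamma(t_1)$ for some $t'\neq t_1$, where $\bar c=t_1t_2$. The multiple quadruples form a $\sigma$-compact set, and we check that it is null. Use $B_i=t_i+z_i$ and $t_i$ as coordinates and fix $(B_1,B_2)$. A second point with the same image has the form $(t_1+d_1,t_2+d_2)$, where $g(B_i+d_i)=g(B_i)$. This confines $(d_1,d_2)\neq0$ to a countable set. The constraint on the product gives $d_2t_1+d_1t_2+d_1d_2=0$, so $(t_1,t_2)$ lies on one of countably many lines.

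For almost every $(\bar c,z_1,z_2)$, almost every $t$ is therefore not multiple. Any compact set $E$ of such values satisfies $\Gamma^{-1}(\Gamma(E))=E$, so by~\eqref{eq:key} the two weights give it the same mass. Hence the weights agree almost everywhere and, by continuity,
\[
F(\bar ux_1)F(\bar vx_2)=F(\bar vx_1)F(\bar ux_2),\qquad x_1,x_2\geq1 .
\]
Setting $x_2=1$ and differentiating at $x_1=1$ shows that $\bar uF'(\bar u)/F(\bar u)$ is constant. Consequently $f(u)=C(u+\kappa)^{-a'}$ for $u>\max(0,-\kappa)$, where $a'>0$ because $f$ tends to zero.

By uniqueness of Laplace transforms, $\ell(\lambda)$ is proportional to $\lambda^{a'-k}e^{-\kappa\lambda}$. Integrability with respect to $\rd\lambda/\lambda$ requires $a=a'-k>0$ and $\kappa>0$, so that $\Lambda\sim\Ga(a,\kappa)$. Rescale $\sigma_t$ to make $\kappa=1$. Then~\eqref{eq:lines} gives the recursion in~\eqref{eq:family}, and $\epsilon_t\overset{d}{=}\Lambda^{-1/p}\eta$ has the stated distribution. Finally, equation~\eqref{eq:PKQ} on $D$ is exactly~\eqref{eq:gammakernel}, so $g$ is admissible.

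\subsection{Proof of Proposition~\ref{prop:irreversible}}

The variable $\gamma_k/\gamma_a$ has infinite moments of orders $a$ and $-k$. Hence $\E|X_t|^r=\E\sigma_t^r\,\E|\epsilon_t|^r$ is infinite for $r=pa$ if $p>0$, and for $r=-pk$ if $p<0$.

With $b_t=\sigma_t^p$, the stationary density of $\lambda_t$ is $f_\lambda(\lambda)=\lambda^{a-1}\E(b_t^ae^{-b_t\lambda})/\Gamma(a)$. Put $h(\lambda)=\lambda^{a+k-1}/(\Gamma(a+k)f_\lambda(\lambda))$. By~\eqref{eq:gammakernel}, for $B,C>0$,
\[
I(B,C):=\E\big(h(\lambda_0)e^{-B\lambda_0}h(\lambda_1)e^{-C\lambda_1}\big)=B^{-a-k}g(B)^aH\big(C+g(B)\big),
\]
where $H(x)=\Gamma(a)^{-1}\int h(\mu)\mu^{a-1}e^{-x\mu}\rd\mu\in(0,\infty]$ is non-increasing. For some $x_0>0$, the function $\E(b_t^ae^{-b_t\mu})$ is bounded below by a positive multiple of $e^{-x_0\mu}$. Thus $H(x)<\infty$ for $x>x_0$.

Suppose that the chain is reversible, so that $I$ is symmetric, and take $x_0<C_1<C_2$. Since $I(C_1,B)=I(B,C_1)<\infty$ for all $B>0$, the function $H$ is finite on $(g(C_1),\infty)$, and in particular at $g(C_2)$. Hence $I(C_2,B)$ is bounded in $B$. On the other hand, $Bg(1)\leq g(B)\leq g(1)$ for $B\leq1$, so that
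\[
I(B,C_2)\geq B^{-k}g(1)^aH\big(C_2+g(1)\big)\to\infty\qquad\text{as }B\downarrow0 .
\]
This is a contradiction.

\subsection{Proof of Theorem~\ref{thm:general}}

We return to the notation of Proposition~\ref{prop:filter} and let $f_A>0$ be a density of $A$. The stationary law of $S_t$ is equivalent to Lebesgue measure, so completeness makes $K$ injective on absolutely continuous probability measures. For $m,m'\in\mathcal{S}$ this gives
\begin{equation}\label{eq:iff}
G(m,x)=G(m',x')\quad\Longrightarrow\quad\pi_{m,x}=\pi_{m',x'} .
\end{equation}
Fix $m\in J$.

\paragraph{Step 1: the noise is two-piece.}
The images of the two half-lines under $G(m,\cdot)$ are intervals. If they were disjoint, a bounded strictly increasing function would have different integrals under the two mixtures in~\eqref{eq:mixture}. Hence $G(m,x)=G(m,x')$ for some $x>0>x'$. By~\eqref{eq:iff}, the ratio $q(x'e^{-s})/q(xe^{-s})$ is constant in $s$. The conditional laws of $|\eta|$ given the two signs thus differ only in scale, which means that $\eta$ is two-piece.

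\paragraph{Step 2: the noise is a log-normal or power noise.}
Put $L(v)=\ln q(e^v)$, so that $L$ is continuous and $e^L$ is integrable. No non-trivial translate of an integrable positive function is proportional to that function. By~\eqref{eq:iff}, the continuous map $y\mapsto G(m',e^y)$ is therefore strictly monotone for each $m'\in\mathcal{S}$.

By the intermediate value theorem, for $m'\neq m$ close to $m$ there is a continuous function $\theta=\theta_{m'}$ on $[-1,1]$ with $G(m',e^{\theta(y)})=G(m,e^y)$, and $\theta_{m'}(0)\to0$ as $m'\to m$. By~\eqref{eq:iff}, for each $y$ and almost every $s$,
\begin{equation}\label{eq:functional}
L(\theta(y)-s)-L(y-s)=\ln f_A(s-m)-\ln f_A(s-m')+c(y).
\end{equation}
Here $\theta(0)\neq0$, since otherwise $A_m=A_{m'}$.

Let $\chi$ be smooth with compact support and put $F=(L*\chi)'$, using ordinary convolution. Subtract the case $y=0$ from~\eqref{eq:functional}, then convolve and differentiate in $s$. This gives
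\begin{equation}\label{eq:smoothed}
F(\theta(y)+v)-F(y+v)=F(\theta(0)+v)-F(v),\qquad v\in\R .
\end{equation}
Since $L$ is not affine, some $\chi$ gives $F'\not\equiv0$. Choosing $v$ with $F'(\theta(0)+v)\neq0$, the inverse function theorem shows that $\theta$ is differentiable at zero. Differentiating~\eqref{eq:smoothed} at $y=0$ now yields
\[
\theta'(0)F'(v+\theta(0))=F'(v)
\]
for every $v$ and every $\chi$. In particular $\theta'(0)\neq0$, and
\[
\frac{F'(v+\theta(0))-F'(v)}{\theta(0)}=\frac{1/\theta'(0)-1}{\theta(0)}\,F'(v).
\]
As $m'\to m$ the left side tends to $F''(v)$. The coefficient on the right, which does not depend on $v$ or $\chi$, must therefore have a finite limit $p$. Thus $F''=pF'$ for every $\chi$, and $L'''=pL''$ in the sense of distributions. It follows that
\[
L(v)=c_0+c_1v-c_2e^{pv}\quad(p\neq0)\qquad\text{or}\qquad L(v)=c_0+c_1v-c_2v^2\quad(p=0).
\]
Integrability of $e^L$ requires $c_2>0$ and, in the first case, $k=c_1/p>0$. After rescaling $T$, the first case is a power noise and Theorem~\ref{thm:power} applies. In the second case $\ln T(\eta)$ is normal with mean zero, which we assume from now on.

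\paragraph{Step 3: $A$ is normal.}
By~\eqref{eq:functional}, $\ln f_A(s+h)-\ln f_A(s)$ is almost everywhere affine in $s$ for every small $h$. Fix one such $h_0\neq0$, and choose a polynomial $R$ of degree at most two whose increments over $h_0$ equal those of $\ln f_A$. Then $f_0=f_Ae^{-R}$ is positive, locally integrable and $h_0$-periodic. For small $h$, the ratio $f_0(\cdot+h)/f_0$ is periodic and is the exponential of an affine function, so it is constant. Integration over a period shows that the constant is one. Hence $f_0$ is almost everywhere constant and $A$ is normal, with variance $w$, say.

\paragraph{Step 4: $(S_t)$ is a Gaussian AR(1) process.}
The posterior $\pi_{m,x}$ is now $N(z,w')$ for a fixed $w'<w$, and $z$ ranges over $\R$ as $x$ varies. By~\eqref{eq:filter} and~\eqref{eq:iff},
\begin{equation}\label{eq:normalkernel}
N(z,w')K=N(\gamma(z),w),\qquad z\in\R,
\end{equation}
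for an injective function $\gamma$. For each interval $E$, the function $z\mapsto e^{z^2/(2w')}(N(z,w')K)(E)$ is a two-sided Laplace transform of a positive measure, so it is log-convex. Normalizing and shrinking $E$ to a point $u$ shows that
\[
z\mapsto\frac{z^2}{2w'}-\frac{\gamma(z)^2}{2w}+\frac{u\gamma(z)}{w}
\]
is convex for every $u\in\R$. Dividing by $|u|$ and letting $u\to\pm\infty$, we see that $\gamma(z)=c+\alpha z$ with $\alpha\neq0$.

Put $\varsigma=w-\alpha^2w'$. By~\eqref{eq:normalkernel}, the bounded functions $s\mapsto\int e^{i\xi s'}K(s,\rd s')$ and $s\mapsto e^{i\xi(c+\alpha s)-\varsigma\xi^2/2}$ have the same integral under every $N(z,w')$, so they agree almost everywhere. Using rational $\xi$, we conclude that $\varsigma\geq0$ and $K(s,\cdot)=N(c+\alpha s,\varsigma)$ for almost every $s$.

The characteristic function of $S_t$ then satisfies $|\phi_S(\xi)|=|\phi_S(\alpha\xi)|e^{-\varsigma\xi^2/2}$. If $|\alpha|>1$, this gives $|\phi_S(\xi)|\geq|\phi_S(\xi/\alpha^j)|\to1$, contradicting absolute continuity. If $|\alpha|=1$, then $\varsigma>0$ and $\phi_S$ vanishes away from the origin, which is impossible. Hence $|\alpha|<1$ and $\varsigma>0$, and $(X_t)$ is the log-normal model.

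\subsection{Proof of Proposition~\ref{prop:counter}}

The variable $\ln|\eta|$ has density $n(v)=\frac12e^{-|v|}$. Convolution with $n$ inverts the operator $1-\partial^2$ on smooth functions that are bounded together with their derivatives.

Let $h$ be smooth, with $h(v)=0$ for $|v|\leq1$ and $h(v)=|v|$ for $|v|\geq2$. Let $f_e$ be the density proportional to $e^{-h(\varepsilon v)}$. For small $\varepsilon>0$, the density $f_e$ is constant on $[-3,3]$, and $f_A=f_e-f_e''$ is a positive density for which $f_A'/f_A$ and $f_A''/f_A$ are bounded. We have $n*f_A=f_e$.

Choose a smooth function $\gamma\not\equiv0$ supported in $[-1,1]$ and define
\[
K(s,s')=(1-\partial_s^2)\,f_A(s'-\gamma(s)).
\]
If $\gamma$, $\gamma'$ and $\gamma''$ are small enough, then $K$ is a positive transition density, $|\gamma|<1$, and $\gamma$ is a contraction. For $|m|<1$ and every $s$, at least one of $f_e(s-m)$ and $\gamma(s)$ is locally constant. Therefore
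\[
f_A(s-m)K(s,s')=(1-\partial_s^2)\big[f_e(s-m)f_A(s'-\gamma(s))\big].
\]
Convolving with $n$ in the variable $s$ gives $\pi_{m,x}K=A_{\gamma(\ln|x|)}$.

Let $(Y_t)$ be the stationary solution of $Y_{t+1}=\gamma(Y_t)+e_{t+1}$, where the $e_t$ are iid with density $f_e$, and let $X_t=\pm e^{Y_t}$ with independent symmetric signs. This is a responsive GARCH-type process with $m_{t+1}=\gamma(\ln|X_t|)$. By part 2 of Proposition~\ref{prop:filter} it is an SV process with noise $\eta$, which is neither a log-normal nor a power noise.

\end{document}
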